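\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[Few positive terms beyond a simplex]{Nonnegativity of polynomials with few positive terms beyond a simplex}
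\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{14P05, 90C23, 90C26, 68Q25}
\keywords{Nonnegativity, sparse polynomials, Newton simplex, power cone, approximation scheme, SAGE, SONC}

\begin{document}

\begin{abstract}
A polynomial whose positive terms sit at the vertices of its Newton simplex becomes convex after a monomial substitution. A single further positive term can destroy this convexity, and with it the exactness of circuit certificates. We show that numerical tractability survives, with no bound on the number of variables or of negative terms.

First, consider forms of degree $d$ whose positive mixed terms together involve a fixed number of variables. We compute their minimum on the nonnegative part of the unit $\ell_d$-sphere within $\eps$, in time polynomial in the input size, $d$ and $\log(1/\eps)$. The key is that eliminating the other variables yields a function with a holomorphic extension to a product of half-planes. Second, consider polynomials on $\R^n_{>0}$ with rational exponents whose negative support lies in the convex hull of $n+1+k$ affinely spanning positive support points. For each fixed $k$, we give a polynomial-time approximation scheme for the supremum of the ratio of the negative to the positive part. On boxes, in contrast, the exponential time hypothesis rules out every constant approximation factor already for $k=1$.
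\end{abstract}

\maketitle

\section{Introduction}

Let $\cA,\cB\subseteq\R^n$ be disjoint, nonempty, finite sets, and let
\begin{equation}\label{eq:p}
 p=p_+-p_-,\qquad p_+=\sum_{\alpha\in\cA}c_\alpha x^\alpha,\qquad
 p_-=\sum_{\beta\in\cB}b_\beta x^\beta
\end{equation}
with $c_\alpha,b_\beta>0$. We call $p$ a polynomial even if its exponents are not integers. In the coordinates $\log x$ it is a signomial. The question is whether $p$ is nonnegative on a given set $X\subseteq\R^n_{>0}$, that is, whether its \emph{critical ratio}
\[
 \mu_X(p):=\sup_{x\in X}\frac{p_-(x)}{p_+(x)}
\]
is at most $1$. For $X=\R^n_{>0}$ this ratio is finite only if $\cB\subseteq\conv(\cA)$.

The question is NP-hard in general, and much work has gone into finding supports and sign patterns that make it tractable. Polynomials with one negative term form such a class. They generate the SONC and SAGE cones \cite{IdW,CS}, also over logarithmically convex sets \cite{MCW2}. A second class consists of the polynomials for which $\cA$ is the vertex set of a simplex containing $\cB$. Here SONC and SAGE certificates are exact \cite{IdW,MCW1,Wang}; see also \cite{FK}. Averkov, Ellwanger, Theobald and de Wolff \cite{AETW} explain this by a hidden convexity. If $0\in\cA$, then $p$ is a convex function of the moment variables $v_\alpha=x^\alpha$. They call $X$ \emph{$\cA$-convex} if its image in these variables is convex. For such $X$ they split every nonnegative $p$ of the class into nonnegative summands, one for each $\beta\in\cB$, and they express its infimum as a power cone program.

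The same paper shows that such decompositions can fail once $X$ is not $\cA$-convex or a positive term lies inside the Newton simplex, and it asks for extensions of the class. Further cases of exactness are known. These include certain generic supports \cite{FdW} and the nonseparable signed supports of Feliu, Ferrer and Telek with $\cB$ in the interior of $\conv(\cA)$ \cite{FFT}. The latter authors compute $1/\mu_{\R^n_{>0}}(p)$ by homotopy continuation. These results restrict the position of the negative terms. Other tractable classes restrict the total number of terms \cite{PRT} or the interaction graph of the variables \cite{DPK}.

In this article, the negative terms are arbitrary in number and position, and we allow a few positive terms beyond a simplex. A small example shows what changes.

\begin{example}\label{ex:toy}
The polynomial
\[
 p(x,y)=5+5x^4+9y^4+40x^2-12y^3-12xy^3
\]
has a Newton triangle, and $40x^2$ is its only positive term outside the vertices. We will see in Example~\ref{ex:fail} that $p$ is nonnegative on $\R^2_+$ and has exactly two zeros there. Hence no change of coordinates makes it convex.
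\end{example}

\noindent\textbf{Results.}
We give two algorithms. The first one concerns positive terms and constraints that live on a face of bounded dimension of the simplex. We state it for forms. A polynomial with Newton simplex, whose exponents have barycentric coordinates in $\frac1d\Z$, becomes a form of degree $d$ when each vertex monomial is replaced by the $d$-th power of a new variable. Write $\|x\|_d^d=\sum_jx_j^d$ for $x\ge0$.

\begin{theorem}\label{th:face}
Fix $r\ge1$. Consider a form of degree $d$ in $x=(x_1,\dots,x_r)$ and $y=(y_1,\dots,y_n)$,
\begin{equation}\label{eq:form}
 p(x,y)=q(x)+\sum_{i=1}^nc_iy_i^d-N(x,y),
\end{equation}
where $q$ and the $c_i$ are arbitrary and $N$ has nonnegative coefficients. Assume that the coefficients are rational, scaled so that their absolute values sum to at most $1$. Let $X\subseteq\R^r_+$ be a semialgebraic cone containing $0$, and let $0<\eps\le\frac12$. Then
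\[
 p^*:=\inf\{p(x,y)\mid x\in X,\ y\in\R^n_+,\ \|x\|_d^d+\|y\|_d^d=1\}
\]
can be computed within $\eps$ in time polynomial in the size of $(p,X)$, in $d$ and in $\log(1/\eps)$. The variables $y$ enter only through $O((d\log(1/\eps))^{2r+1})$ power cone programs, where the implied constant depends only on $r$.
\end{theorem}

Note that $p$ is nonnegative on $X\times\R^n_+$ if and only if $p^*\ge0$. The cone $X$ need not be convex in any coordinates. Call a term \emph{mixed} if it involves at least two variables. For fixed $d$ and $k$, the theorem covers all forms of degree $d$ with at most $k$ positive mixed terms, since these terms involve at most $dk$ variables.

The point of Theorem~\ref{th:face} is the logarithmic dependence on $\eps$, which matches the guarantee for the convex case. A grid in $x$ would need a power of $1/\eps$ many points. Convexity in the remaining variables cannot by itself remove this cost, because quadratic programming is NP-hard with a single concave direction \cite{PV}. We use an additional structure of the simplex class: its partial minima extend holomorphically to a product of half-planes, whatever the number of eliminated variables (Theorem~\ref{th:halfplane}).

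Theorem~\ref{th:face} says nothing useful about a positive term such as $x_1x_2\cdots x_n$. Our second algorithm allows positive terms in any position and of any degree, and the Newton polytope need not be a simplex. Let
\begin{equation}\label{eq:X}
 X=\{x\in\R^n_{>0}\mid \Gamma\log x\le\gamma\}\neq\emptyset
\end{equation}
with a rational matrix $\Gamma$ and a rational vector $\gamma$. If $\cA$ affinely spans $\R^n$, we define the \emph{defect} of $(p,X)$ as
\[
 k:=|\cA|-(n+1)+\rank\Gamma .
\]
Defect zero is precisely the unconstrained simplex case.

\begin{theorem}\label{th:ptas}
Let $p$ be as in \eqref{eq:p} with rational coefficients and exponents, where $\cA$ affinely spans $\R^n$ and $\cB\subseteq\conv(\cA)$. Let $X$ be as in \eqref{eq:X}. If $(p,X)$ has size $L$ and defect $k$, then $\log\mu_X(p)$ can be computed within $\eps\in(0,1)$ in time $L^{\poly(k,1/\eps)}$. In particular, for every fixed defect the critical ratio has a polynomial-time approximation scheme.
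\end{theorem}

To our knowledge, both theorems are new already for one positive term beyond the simplex. Both are numerical statements. Like a numerical solution of a power cone program, they do not decide nonnegativity exactly on the boundary of the nonnegativity cone. The exponent in Theorem~\ref{th:ptas} is large, and we have not tried to optimize it.

We prove the theorems in Sections~\ref{se:face} and~\ref{se:ptas}. Section~\ref{se:hard} shows two limits of Theorem~\ref{th:ptas}, under standard complexity assumptions. Its exponent cannot be replaced by a constant. Moreover, it does not extend to boxes, although boxes are harmless in the setting of \cite{AETW}.

Several of our tools are borrowed. The iteration in Theorem~\ref{th:halfplane} is of a type that is standard in nonlinear Perron--Frobenius theory \cite{LN}, and invariant complex cones are used for linear operators in \cite{Rugh}. In Section~\ref{se:ptas} we guess the values of dense linear forms, an idea from \cite{AKK}. We enumerate these values by a perceptron argument as in \cite{Zhang}, and we sparsify by Maurey's empirical method \cite{Pisier}.

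\section{Preliminaries}\label{se:prelim}

We first verify that the decomposition approach does not reach the classes considered here.

\begin{example}\label{ex:fail}
Let $p$ be as in Example~\ref{ex:toy}. For fixed $x\ge0$, the function $9y^4-12(1+x)y^3$ has the unique minimizer $y=1+x$. Hence
\[
 \min_{y\ge0}p(x,y)=5+40x^2+5x^4-3(1+x)^4=2(x^2-3x+1)^2 .
\]
So $p$ is nonnegative on $\R^2_+$, with zeros exactly at $x=(3\pm\sqrt5)/2$, $y=1+x$. A nonnegative polynomial with one negative term, divided by the corresponding monomial, is convex in logarithmic coordinates. The zero set in $\R^2_{>0}$ of a sum of such polynomials and of positive monomials is therefore connected. Thus $p$ has no SONC or SAGE certificate.
\end{example}

Inequalities, logarithms and exponentials of vectors are taken entrywise. We write $\one$ for the all-ones vector and $|\lambda|=\sum_i\lambda_i$ for $\lambda\ge0$, and we set $0^0=1$. If $\lambda\ge0$ and $|\lambda|\le1$, then $v\mapsto v^\lambda$ is concave and nondecreasing on the nonnegative orthant.

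Running times refer to the Turing model. The polynomial $p$ is given by the list of its terms, with all numbers in binary. A semialgebraic set is given by a Boolean combination of inequalities between densely encoded rational polynomials. We use two classical algorithmic results.

\begin{prop}\label{pr:alg}\leavevmode
\begin{enumerate}
\item[1.] \textup{(Ellipsoid method, \cite[Section~4.3]{GLS}.)} Let $f$ be a continuous convex function on a rational box or simplex $Q$, with $|f|\le2^M$. Suppose that its values at rational points can be computed to any number of bits in polynomial time. Then $\min_Qf$ can be computed within $\eps$ in time polynomial in the size of the data, $M$ and $\log(1/\eps)$.
\item[2.] \textup{(\cite[Chapter~13]{BPR}.)} For fixed $r$, emptiness of a semialgebraic subset of $\R^r$ can be decided in polynomial time.
\end{enumerate}
\end{prop}

Let $\HH=\{z\in\mathbb C\mid\operatorname{Re}z>0\}$. Denote by $\cP_r$ the set of functions $\R^r_{>0}\to\R$ that have a holomorphic extension to $\HH^r$ with nonnegative real part. Carath\'eodory's inequality states that if $\sum_jg_jt^j$ has nonnegative real part on the unit disc, then $|g_j|\le2\operatorname{Re}g_0$ for all $j\ge1$. Map $\HH^r$ to a polydisc and apply this inequality on the lines through the center. It follows that a sequence in $\cP_r$ that is bounded at one real point is locally bounded on $\HH^r$. By Montel's theorem, $\cP_r$ is therefore closed under finite pointwise limits on $\R^r_{>0}$.

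\section{Nonnegativity of polynomials with positive terms on a face}\label{se:face}

In this section we prove Theorem~\ref{th:face}. In the moment variables $u_j=x_j^d$ and $v_i=y_i^d$, the form \eqref{eq:form} reads $p=q(x)-F(u,v)$ with
\begin{equation}\label{eq:F}
 F(u,v)=\sum_{\beta}b_\beta\,u^{\kappa^{(\beta)}}v^{\lambda^{(\beta)}}-\sum_{i=1}^nc_iv_i .
\end{equation}
Here $\beta$ runs over the terms of $N$, and
\begin{equation}\label{eq:bary}
 b_\beta>0,\qquad\kappa^{(\beta)}\ge0,\qquad\lambda^{(\beta)}\ge0,\qquad|\kappa^{(\beta)}|+|\lambda^{(\beta)}|=1 .
\end{equation}
For each $u$, the value
\[
 \Phi(u):=\sup_{v\in\R^n_+}F(u,v)
\]
is that of a power cone program as in \cite[Section~3]{AETW}. The value function of a parametric convex program usually has kinks. The next theorem shows that $\Phi$ has none, and that its domain of analyticity does not depend on the data.

\begin{theorem}\label{th:halfplane}
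Let $F$ be as in \eqref{eq:F} and \eqref{eq:bary}, with arbitrary real exponents. If $\Phi$ is finite on $\R^r_{>0}$, then $\Phi\in\cP_r$.
\end{theorem}

\begin{proof}
Finiteness of $\Phi$ implies $c_i\ge0$. For $\eta>0$ let
\[
 F_\eta=F+\eta\sum_{i=1}^n\bigl(\sqrt{u_1v_i}-v_i\bigr).
\]
This function is again of the form \eqref{eq:F}, \eqref{eq:bary}. Its supremum $\Phi_\eta$ is at most $\Phi+\eta nu_1/4$, and $F_\eta\to F$ pointwise as $\eta\to0$. Hence $\Phi_\eta\to\Phi$ pointwise. It thus suffices to treat $F_\eta$, which we rename $F$. Now all $c_i$ are positive and every $v_i$ occurs in the first sum of \eqref{eq:F}.

Fix $u\in\R^r_{>0}$. The function $F(u,\cdot)$ is strictly concave and tends to $-\infty$ as $|v|\to\infty$. So it has a unique maximizer $v^*$, which is positive because of the terms $\sqrt{u_1v_i}$. Define $T=(T_1,\dots,T_n)$ and $\Psi$ by
\begin{align*}
 T_i(u,v)&=\frac1{c_i}\sum_\beta b_\beta\,\lambda^{(\beta)}_i\,u^{\kappa^{(\beta)}}v^{\lambda^{(\beta)}},\\
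 \Psi(u,v)&=\sum_\beta b_\beta\,|\kappa^{(\beta)}|\,u^{\kappa^{(\beta)}}v^{\lambda^{(\beta)}} .
\end{align*}
We have $v_i\,\partial F/\partial v_i=c_i(T_i-v_i)$. Hence $v^*$ is the only positive fixed point of $T(u,\cdot)$. Summing the equations $c_iv_i^*=c_iT_i(u,v^*)$ and using \eqref{eq:bary} gives $\Phi(u)=\Psi(u,v^*)$.

Put $v^{(0)}(u)=\one$ and $v^{(j+1)}(u)=T(u,v^{(j)}(u))$. We claim that $v^{(j)}(u)\to v^*$. Choose $t\ge1$ with $v^*/t\le\one\le tv^*$. The map $T(u,\cdot)$ preserves the entrywise order, and $|\lambda^{(\beta)}|\le1$ gives
\[
 T(u,tv^*)\le tv^*,\qquad T(u,v^*/t)\ge v^*/t .
\]
So the orbit of $tv^*$ decreases and stays above $v^*$, while the orbit of $v^*/t$ increases and stays below $v^*$. Both converge to positive fixed points, hence to $v^*$. The orbit of $\one$ lies between them, which proves the claim.

Now let $(u,v)\in\HH^r\times\HH^n$ and use principal branches. By \eqref{eq:bary}, the argument of $u^{\kappa^{(\beta)}}v^{\lambda^{(\beta)}}$ is a convex combination of numbers in $(-\pi/2,\pi/2)$. Hence $\Psi$ and all $T_i$ are holomorphic maps $\HH^r\times\HH^n\to\HH$. By induction, each $v^{(j)}$ extends to a holomorphic map $\HH^r\to\HH^n$. The functions $\Psi(u,v^{(j)}(u))$ therefore belong to $\cP_r$, and so does their pointwise limit $\Phi$.
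\end{proof}

Functions in $\cP_r$ can be recovered to high precision from few values. Set $\rho=2^{-r-1}$. Call a box with center $a\in\R^r_{>0}$ \emph{small} if its $j$-th side has length at most $2\rho a_j$ for every $j$.

\begin{lemma}\label{le:interp}
Let $f\in\cP_r$, let $Q$ be a small box with center $a$, and let $D\ge1$. Suppose that the values of $f$ on the equispaced grid of $(D+1)^r$ points in $Q$ are given with error at most $\eps'$. Let $f_Q$ be the polynomial of degree at most $D$ in each variable that interpolates these data. Then
\[
 |f-f_Q|\le2^{1-D}f(a)+2^{rD}\eps'\quad\text{on }Q .
\]
\end{lemma}

\begin{proof}
For $u\in Q$, the function $t\mapsto f(a+t(u-a)/\rho)$ is holomorphic with nonnegative real part on the unit disc. Apply Carath\'eodory's inequality and set $t=\rho$. This shows that the Taylor polynomial of $f$ at $a$ of total degree $D$ differs from $f$ on $Q$ by at most $2f(a)\rho^{D+1}/(1-\rho)\le f(a)\rho^D$.

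The $j$-th Lagrange polynomial for the nodes $0,\dots,D$ is bounded in absolute value by $\binom Dj$ on $[0,D]$. Hence interpolation on the grid has norm at most $2^{rD}$ with respect to the maximum norms. It reproduces the Taylor polynomial, so
\[
 |f-f_Q|\le(1+2^{rD})f(a)\rho^D+2^{rD}\eps'\le2^{1-D}f(a)+2^{rD}\eps'.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:face}]
We describe a test that returns a true statement among ``$p^*\ge0$'' and ``$p^*\le3\eps$''. Of the scaling assumption it uses only $\sum_\beta b_\beta\le1$. It therefore also applies to $p-\theta(\|x\|_d^d+\|y\|_d^d)$, whose infimum is $p^*-\theta$. Since $|p^*|\le1$, bisection in $\theta$ locates $p^*$ in an interval of length $7\eps$ after $O(\log(1/\eps))$ tests. Rescaling $\eps$ then gives the theorem.

\emph{Step 1: the face $x=0$.} By Proposition~\ref{pr:alg}, we can compute the minimum of the convex function $-F(0,v)$ on the simplex $\{v\ge0\mid|v|=1\}$ within $\eps$. If the computed value is at most $2\eps$, return ``$p^*\le3\eps$''. Otherwise $F(0,v)\le-\eps|v|$ for all $v\ge0$. The remaining terms of $F$ have $|\lambda^{(\beta)}|\le1-1/d$. Hence
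\[
 F(u,v)\le2\max(1,|v|)^{1-1/d}-\eps|v|\qquad\text{for }u\in[0,2]^r .
\]
The right-hand side is negative for $|v|>R:=(2/\eps)^d$, while $F(u,0)\ge0$. So for $u\in[0,2]^r$ the supremum $\Phi(u)$ is attained in $[0,R]^n$, and $0\le\Phi(u)\le2R$. Since $\Phi$ is homogeneous, it is finite everywhere, and $\Phi\in\cP_r$ by Theorem~\ref{th:halfplane}.

\emph{Step 2: interpolation.} Let $\eta=(\eps/2r)^d$. Cover $[\eta,2]$ by intervals $[2^j,2^{j+1}]$ with $j\le0$, and cut each of them into $2^r$ equal parts. Taking products, we cover $[\eta,2]^r$ by $O((d\log(1/\eps))^r)$ small boxes. Set
\[
 D=\lceil\log_2(8R/\eps)\rceil,\qquad\eps'=2^{-rD-1}\eps .
\]
For each box $Q$, compute $\Phi$ within $\eps'$ at the $(D+1)^r$ grid points. These are $O((d\log(1/\eps))^{2r})$ power cone programs in total, and each takes polynomial time by Proposition~\ref{pr:alg}. Lemma~\ref{le:interp} yields rational polynomials $\Phi_Q$ of polynomial size with $|\Phi-\Phi_Q|\le\eps$ on $Q$.

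\emph{Step 3: a problem in $r$ variables.} Write $u(x)=(x_1^d,\dots,x_r^d)$. For each box $Q$, decide by Proposition~\ref{pr:alg} whether there is an $x\in X$ with
\begin{equation}\label{eq:sentence}
 \|x\|_d=1,\qquad u(x)+\eta\one\in Q,\qquad q(x)-\Phi_Q(u(x)+\eta\one)<\eps .
\end{equation}

Suppose that there is no solution for any $Q$. As $F$ is nondecreasing in $u$, all $x\in X$ with $\|x\|_d=1$ and all $y\ge0$ satisfy
\[
 p(x,y)\ge q(x)-\Phi(u(x)+\eta\one)\ge0 .
\]
By homogeneity and Step~1, we may return ``$p^*\ge0$''.

Suppose that $x$ solves \eqref{eq:sentence}, and let $u=u(x)$. Then there is a $v\ge0$ with $q(x)-F(u+\eta\one,v)<2\eps$. Let $y_i=v_i^{1/d}$ and $s=1+|v|=\|x\|_d^d+\|y\|_d^d$. Every nonzero entry $\kappa_j$ of an exponent $\kappa=\kappa^{(\beta)}$ lies in $[1/d,1]$, so $(u_j+\eta)^{\kappa_j}-u_j^{\kappa_j}\le\eta^{1/d}$. Changing one coordinate at a time gives
\[
 (u+\eta\one)^\kappa-u^\kappa\le2r\eta^{1/d}=\eps .
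\]
Since $v^{\lambda^{(\beta)}}\le s$, we get $F(u+\eta\one,v)\le F(u,v)+\eps s$. Thus $p(x,y)<3\eps s$, and we may return ``$p^*\le3\eps$''.
\end{proof}

\begin{example}
Homogenizing Example~\ref{ex:toy} gives a form \eqref{eq:form} with $r=2$, $d=4$ and
\[
 q=5x_1^4+40x_1^2x_2^2+5x_2^4,\qquad F=12\bigl(u_1^{1/4}+u_2^{1/4}\bigr)v^{3/4}-9v .
\]
Here $\Phi(u)=3(u_1^{1/4}+u_2^{1/4})^4$. For $u\in\HH^2$ the sum in parentheses has argument in $(-\pi/8,\pi/8)$, so $\Phi(u)\in\HH$, as Theorem~\ref{th:halfplane} predicts. The function minimized in Step~3 approximates $q(x)-\Phi(u(x))=2(x_1^2-3x_1x_2+x_2^2)^2$.
\end{example}

\section{Nonnegativity of polynomials with bounded defect}\label{se:ptas}

In this section we prove Theorem~\ref{th:ptas}. We treat the positive monomials as independent moment variables. The problem then becomes convex, except for linear constraints of rank $k$ on the logarithms of these variables. Our relaxation imposes these constraints on a second vector that lies below the logarithms. To round a solution, we concentrate the difference of the two vectors on a few random coordinates. This preserves the constraints approximately, and it rarely hits a coordinate on which a given negative term depends heavily.

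\subsection{A normal form}
Let $\cA=\{\alpha_1,\dots,\alpha_m\}$. By linear programming, write each $\beta\in\cB$ as $\sum_i\lambda_i^{(\beta)}\alpha_i$ with rational $\lambda^{(\beta)}\ge0$ and $|\lambda^{(\beta)}|=1$. Put
\[
 Z=\bigl\{(\langle\alpha_i,\log x\rangle+s)_{i=1}^m\mid x\in X,\ s\in\R\bigr\},\qquad
 N(z)=\sum_{\beta\in\cB}b_\beta\,\e^{\langle\lambda^{(\beta)},z\rangle}.
\]
Then $\mu_X(p)=\sup_{z\in Z}N(z)/\sum_ic_{\alpha_i}\e^{z_i}$, and this number is finite and positive. The function $N$ is convex and nondecreasing, and $N(z+s\one)=\e^sN(z)$. The set $Z$ is a rational polyhedron. Its lineality space $U$ contains $\one$ and has codimension $k$. For $k=0$ we only have to maximize a concave function of $\e^z$ on a simplex, so we assume $k\ge1$. Choose the largest $\delta$ such that $1/\delta$ is an integer with
\begin{equation}\label{eq:delta}
 1/\delta\ge\max\{4(k+1)^4,\ 16/\eps\}.
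\end{equation}
In particular, $\delta\le1/64$.

We need an Auerbach basis of $U^\perp$ for the $\ell_1$-norm. Each vertex of the unit ball of $U^\perp$ is determined, up to sign, by $k-1$ vanishing coordinates. So we can enumerate the vertices and select $k$ of them, $g_1,\dots,g_k$, whose determinant has maximal absolute value. Maximality implies $\|\sum_js_jg_j\|_1\ge\max_j|s_j|$ for all $s\in\R^k$. Let $G$ be the matrix with rows $g_j$. By duality,
\begin{equation}\label{eq:correct}
 \text{for each }t\in\R^k\text{ there is }h\in\R^m\text{ with }Gh=t\text{ and }\|h\|_\infty\le\|t\|_1 .
\end{equation}
Membership of $z$ in $Z$ depends only on $Gz$. Define a positive probability vector $\omega$ and a Euclidean norm by
\[
 \omega_i=\frac1{k+1}\Bigl(\frac1m+\sum_{j=1}^k|g_{ji}|\Bigr),\qquad\|w\|_\omega^2=\sum_i\omega_iw_i^2 .
\]
Note that $|g_{ji}|\le(k+1)\omega_i$.

Translate the coordinates $z$ by a rational vector that approximates $(\log(c_{\alpha_i}/\omega_i))_i$ within $\delta$. This translates $Z$ and multiplies each $b_\beta$ by the exponential of a rational number; we keep the notation. The denominator of the ratio then agrees with
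\[
 P(z)=\sum_i\omega_i\e^{z_i}
\]
up to a factor between $\e^{-\delta}$ and $\e^\delta$. It therefore suffices to compute $\log\mu$ within $15\delta$, where $\mu:=\sup_{z\in Z}N(z)/P(z)$.

\subsection{A family of convex programs}
Let
\[
 W=\{w\in\R^m\mid w\ge(\log\delta)\one,\ P(w)\le2\}.
\]
Since $s^2\le\e^s$ for $s\ge0$, we have
\begin{equation}\label{eq:norm}
 \|w\|_\omega^2\le(\log\delta)^2+2\le1/\delta\qquad\text{for }w\in W .
\end{equation}
The first lemma moves the problem into $W$, up to a vector from a short list. Let $\Lambda=\frac\delta k\Z^k\cap[-1/\delta,1/\delta]^k$, and for $t\in\Lambda$ let
\[
 \Xi(t)=\{\xi\in\R^m_+\mid t-G\xi\in GZ\}.
\]
Thus $w-\xi\in Z$ whenever $Gw=t$ and $\xi\in\Xi(t)$. A vertex of $\Xi(t)$ has at most $k$ nonzero entries, and these are determined by at most $k$ of the inequalities describing $GZ$. Hence all vertices can be listed in time $L^{\poly(k,1/\eps)}$.

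\begin{lemma}\label{le:vertex}
Let $z\in Z$ with $P(z)\le1$. There exist $w\in W$ with $P(w)\le\e^{3\delta}$ and $t:=Gw\in\Lambda$, and a vertex $\xi$ of $\Xi(t)$, such that $N(w-\xi)\ge N(z)$.
\end{lemma}

\begin{proof}
Let $w^0=\log(\e^z+\delta\one)$. By \eqref{eq:correct}, there is an $h$ with $\|h\|_\infty\le\delta$ such that $w=w^0+\delta\one+h$ satisfies $Gw\in\frac\delta k\Z^k$. We have $w\ge w^0\ge z$ and $P(w)\le(1+\delta)\e^{2\delta}\le\e^{3\delta}$, so $w\in W$. The Cauchy--Schwarz inequality and \eqref{eq:norm} give $|\langle g_j,w\rangle|\le\sqrt{(k+1)/\delta}\le1/\delta$. Hence $t\in\Lambda$.

The vector $w-z$ lies in $\Xi(t)$. It is therefore the sum of a convex combination of vertices and a nonnegative vector. Since $\xi\mapsto N(w-\xi)$ is convex and nonincreasing, one of these vertices has the required property.
\end{proof}

Set $K=\delta^{-8}$ and split each exponent as $\lambda^{(\beta)}=\sigma^{(\beta)}+\tau^{(\beta)}$. The \emph{heavy part} $\sigma^{(\beta)}$ consists of the entries with $\lambda_i^{(\beta)}>K\omega_i$, and the \emph{light part} $\tau^{(\beta)}$ consists of the others. Then
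\begin{equation}\label{eq:split}
 \sum_{i\in\supp\sigma^{(\beta)}}\omega_i\le\frac1K,\qquad\tau^{(\beta)}\le K\omega .
\end{equation}
The values of all light parts can be guessed simultaneously. Let $a^{(\beta)}=(\tau_i^{(\beta)}/\omega_i)_i$. Let $\widehat W$ be the set of all sums of at most $\delta^{-11}$ vectors $\pm\frac\delta Ka^{(\beta)}$, with repetitions allowed. It has at most $(2|\cB|+1)^{\delta^{-11}}$ elements.

\begin{lemma}\label{le:net}
For every $w\in W$ there is $\hat w\in\widehat W$ with $|\langle\tau^{(\beta)},w-\hat w\rangle|\le\delta$ for all $\beta\in\cB$.
\end{lemma}

\begin{proof}
The scalar product with $a^{(\beta)}$ that belongs to $\|\cdot\|_\omega$ is $\langle\tau^{(\beta)},\cdot\rangle$, and $\|a^{(\beta)}\|_\omega^2\le K$ by \eqref{eq:split}. Start with $\hat w=0$. As long as the inequality fails for some $\beta$, add $\pm\frac\delta Ka^{(\beta)}$ to $\hat w$, with the sign of $\langle\tau^{(\beta)},w-\hat w\rangle$. Each step decreases $\|w-\hat w\|_\omega^2$ by at least $2\delta^2/K-\delta^2/K=\delta^{10}$. By \eqref{eq:norm}, there are at most $\delta^{-11}$ steps.
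\end{proof}

A \emph{guess} consists of a point $t\in\Lambda$, a vertex $\xi$ of $\Xi(t)$ and a vector $\hat w\in\widehat W$. For each guess we maximize the concave function
\[
 H(v)=\sum_{\beta\in\cB}b_\beta\,\e^{\langle\tau^{(\beta)},\hat w\rangle-\langle\lambda^{(\beta)},\xi\rangle}\,v^{\sigma^{(\beta)}}
\]
over the convex set of all $(v,w)\in\R^m_{>0}\times\R^m$ with
\begin{equation}\label{eq:program}
\begin{aligned}
 &(\log\delta)\one\le w\le\log v,&\qquad&\langle\omega,v\rangle\le\e^{5\delta},\\
 &\|Gw-t\|_1\le\delta,&&\langle\tau^{(\beta)},w-\hat w\rangle\ge-2\delta\quad(\beta\in\cB).
\end{aligned}
\end{equation}
We have dropped the nonconvex equation $w=\log v$. The next lemma shows that this costs almost nothing.

\begin{lemma}\label{le:round}
For every guess, every solution $(v,w)$ of \eqref{eq:program} satisfies $H(v)\le\e^{15\delta}\mu$.
\end{lemma}

\begin{proof}
Let $\zeta=\log v-w\ge0$. Both $w$ and $\log v$ lie in $W$, so $\|\zeta\|_\omega^2\le4/\delta$. Draw $S=\delta^{-6}$ indices independently from the distribution $\omega$. Let $n_i$ be the number of times that $i$ is drawn, and put
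\[
 \hat\zeta_i=\frac{n_i}{S\omega_i}\,\zeta_i .
\]
Then $\hat\zeta\ge0$ and $\E\hat\zeta=\zeta$. For each $j$,
\[
 \Var\langle g_j,\hat\zeta\rangle\le\frac1S\sum_i\frac{g_{ji}^2\zeta_i^2}{\omega_i}\le\frac{4(k+1)^2}{S\delta}.
\]
With \eqref{eq:delta} we obtain $\E\|G(\hat\zeta-\zeta)\|_1^2\le4(k+1)^4/(S\delta)\le\delta^4$. By Markov's inequality, the event $E_0=\{\|G(\hat\zeta-\zeta)\|_1\le\delta\}$ has probability at least $1-\delta^2$.

On $E_0$ we have $\|G(\log v-\hat\zeta)-t\|_1\le2\delta$. By \eqref{eq:correct}, there is an $h$ with $\|h\|_\infty\le2\delta$ and $G(\log v-\hat\zeta+h)=t$. The point $z=\log v-\hat\zeta+h-\xi$ then lies in $Z$. Moreover $z\le\log v+2\delta\one$, so $P(z)\le\e^{7\delta}$. Hence
\begin{equation}\label{eq:upper}
 N(\log v-\hat\zeta-\xi)\le\e^{2\delta}N(z)\le\e^{9\delta}\mu\qquad\text{on }E_0 .
\end{equation}

We now bound the expectation of the left-hand side from below, term by term. Fix $\beta$ and omit the superscripts. Let $E_\beta$ be the event that $E_0$ holds and no index in $\supp\sigma$ is drawn. By \eqref{eq:split}, its probability $\pi$ is at least $1-\delta^2-S/K=1-2\delta^2$. In particular, $1/\pi\le1+3\delta^2$. On $E_\beta$ we have $\langle\lambda,\hat\zeta\rangle=\langle\tau,\hat\zeta\rangle$. Since $\langle\tau,\hat\zeta\rangle$ is always nonnegative, its conditional expectation given $E_\beta$ is at most $\langle\tau,\zeta\rangle/\pi$. Concavity of the logarithm and \eqref{eq:split} give
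\[
 \langle\tau,\zeta\rangle\le\log\bigl(\langle\tau,v\rangle+1-|\tau|\bigr)+\log\frac1\delta\le\log\frac{2K+1}\delta\le\frac1\delta ,
\]
where the last step uses $\delta\le1/64$. By Jensen's inequality,
\[
 \E\bigl[\one_{E_0}\,\e^{-\langle\lambda,\hat\zeta\rangle}\bigr]\ge\pi\,\e^{-\langle\tau,\zeta\rangle/\pi}\ge\e^{-\langle\tau,\zeta\rangle-3\delta-3\delta^2}\ge\e^{-\langle\tau,\zeta\rangle-4\delta}.
\]
Finally, \eqref{eq:program} gives $v^\lambda\e^{-\langle\tau,\zeta\rangle}=v^\sigma\e^{\langle\tau,w\rangle}\ge v^\sigma\e^{\langle\tau,\hat w\rangle-2\delta}$. Summing over $\beta$, we obtain
\[
 \E\bigl[\one_{E_0}\,N(\log v-\hat\zeta-\xi)\bigr]\ge\e^{-6\delta}H(v).
\]
Together with \eqref{eq:upper}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ptas}]
We first exhibit a good guess. Since $\one\in U$, there is a $z\in Z$ with $P(z)=1$ and $N(z)\ge\e^{-\delta}\mu$. Lemma~\ref{le:vertex} provides $w^*$, $t$ and $\xi$, and Lemma~\ref{le:net} provides $\hat w$ for $w^*$. For this guess, the point
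\[
 w=w^*+\tfrac\delta2\one,\qquad\log v=w^*+\delta\one
\]
satisfies every inequality in \eqref{eq:program} with slack at least $\delta/2$; here we use $G\one=0$. Its value is
\begin{equation}\label{eq:good}
 H(v)\ge\e^{-\delta}N(w^*-\xi)\ge\e^{-2\delta}\mu .
\end{equation}

The algorithm runs through all guesses, of which there are $L^{\poly(k,1/\eps)}$. Fix one, and write the constraints \eqref{eq:program} as $f_j(v,w)\le0$ with convex functions $f_j$. All solutions lie in the box $Q$ given by $\delta\le v_i\le2/\omega_i$ and $-1/\delta\le w_i\le2/\omega_i$. Let $b$ be the largest coefficient of $H$. On $Q$, the function $\log H$ takes values in the interval
\[
 I=\log b+\bigl[\log\delta,\ \log(2|\cB|/\min\nolimits_i\omega_i)\bigr].
\]
This interval has polynomial length. The function $\log H$ can be evaluated in polynomial time by factoring out $b$. For each $\theta\in\delta\Z$ within distance $1$ of $I$, use Proposition~\ref{pr:alg} to compute the minimum on $Q$ of the convex function
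\[
 \max\bigl\{\theta-\log H(v),\ \max\nolimits_jf_j(v,w)\bigr\}
\]
within $\delta/8$. Accept $\theta$ if the result is at most $-\delta/4$. The output is the largest $\theta$ accepted for any guess.

If $\theta$ is accepted, then some solution of \eqref{eq:program} has $\log H(v)>\theta$. Lemma~\ref{le:round} gives $\theta\le\log\mu+15\delta$. Conversely, let $\theta$ be the multiple of $\delta$ with $\log\mu-4\delta<\theta\le\log\mu-3\delta$. By \eqref{eq:good} and Lemma~\ref{le:round}, this $\theta$ is tested for the good guess. The minimum there is at most $-\delta/2$, so $\theta$ is accepted. Hence the output is within $15\delta$ of $\log\mu$.
\end{proof}

The algorithm is deterministic, since randomness is used only in the proof of Lemma~\ref{le:round}.

\section{Connections to hard graph problems}\label{se:hard}

In the simplex case, one may add any $\cA$-convex constraint with a tractable description \cite{AETW}. It is natural to ask whether our theorems allow such constraints as well. Under standard assumptions they do not.

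\begin{remark}
Matsui \cite{Matsui} proved that minimizing $v_1v_2$ over a polytope $Y$ on which $v_1,v_2>0$ is NP-hard. After translating the other coordinates we may assume $Y\subseteq\R^n_{>0}$. The set $X=\{x>0\mid(x_1^2,\dots,x_n^2)\in Y\}$ is convex in the moment variables of the simplex with vertices $0,2e_1,\dots,2e_n$. The minimum of $v_1v_2$ is attained at a vertex of $Y$, so it is a rational number of polynomial size. Unless $\mathrm P=\mathrm{NP}$, the minimum of the single term $x_1x_2$ over such sets therefore cannot be computed in time polynomial in the input size and $\log(1/\eps)$.
\end{remark}

The rounding in Lemma~\ref{le:round} makes a few variables extremely small. Lower bounds on the variables forbid this, and the next result shows that they change the complexity of the problem.

\begin{prop}\label{pr:box}
Consider polynomials \eqref{eq:p} with Newton simplex $\conv\{0,de_1,\dots,de_n\}$, whose positive support consists of the vertices and one further point, and boxes $X\subseteq\R^n_{>0}$. Under the exponential time hypothesis, no polynomial-time algorithm approximates $\mu_X(p)$ within a constant factor on this class.
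\end{prop}

\begin{proof}
Take a graph on $\{1,\dots,n\}$ with edge set $E\neq\emptyset$ and an integer $s$ with $2\le s<n$. Let $m(s)$ be the largest number of edges spanned by $s$ vertices. Under the exponential time hypothesis, $m(s)$ cannot be approximated within any constant factor in polynomial time \cite{Manurangsi}. Put $\theta=n^{-2}$, $X=[\theta,1]^n$ and
\[
 p_+=1+\frac1n\sum_ix_i^{n+1}+\theta^{s-n}x_1\cdots x_n,\qquad p_-=\sum_{ij\in E}x_ix_j .
\]
We show $m(s)/3\le\mu_X(p)\le4m(s)$. For the lower bound, set $x_i=1$ on an optimal set of $s$ vertices and $x_i=\theta$ elsewhere.

For the upper bound, write $x_i=\theta^{1-t_i}$ with $t\in[0,1]^n$. If $|t|\ge s+1$, then $p_+\ge n^2\ge p_-$. On the polytope $\{t\in[0,1]^n\mid|t|\le s+1\}$, the convex function $p_-$ attains its maximum at a $0/1$ vector. Hence $p_-\le m(s+1)+1$ there. Deleting a vertex of minimum degree shows $m(s+1)\le\frac{s+1}{s-1}m(s)\le3m(s)$. Since $p_+\ge1$, the bound follows.
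\end{proof}

Without constraints, the exponent in Theorem~\ref{th:ptas} still has to grow.

\begin{prop}
Unless $\mathrm{FPT}=\mathrm W[1]$, the running time in Theorem~\ref{th:ptas} cannot be improved to $f(k,\eps)L^{O(1)}$ for any computable function $f$. This holds even for $X=\R^n_{>0}$ and polynomials with Newton simplex and nonnegative integer exponents.
\end{prop}

\begin{proof}
Take a graph with at least one edge whose $n=ks$ vertices form independent sets $V_1,\dots,V_k$ of size $s\ge2$, where $k\ge3$. Deciding whether it has a $k$-clique is $\mathrm W[1]$-hard with parameter $k$ \cite[Chapter~13]{Cygan}. Put $C=\binom k2$, $\eps=1/(10C)$ and $M=2n^2(n^2/\eps)^s$. Let $d\ge6s\log(n/\eps)/\eps$ be an integer of polynomial magnitude. For an edge $ab$ with $a\in V_i$ and $b\in V_j$, let $x^{(ab)}$ be the product of all $x_v$ with $v\in(V_i\cup V_j)\setminus\{a,b\}$. Define
\[
 p_+=1+\sum_vx_v^d+M\sum_{j=1}^k\prod_{v\in V_j}x_v,\qquad p_-=\sum_{ab\in E}x^{(ab)} .
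\]
The defect is $k$.

If there is a $k$-clique, let $x_v\to0$ on the clique and set $x_v=(\eps/n)^{1/d}$ elsewhere. In the limit, $p_+\le1+\eps$ and $p_-\ge C\e^{-\eps}$. Thus $\mu_X(p)\ge C\e^{-2\eps}$.

Suppose that there is no $k$-clique, and let $x$ satisfy $p_-(x)\ge p_+(x)$. With $t=\max(1,\max_vx_v)$ we have $t^d\le p_+\le p_-\le n^2t^{2s}$. By the choice of $d$, this gives $t^{2s}\le\e^\eps$, and so $p_+\le2n^2$. By the choice of $M$, every $V_j$ contains a vertex $a_j$ with $x_{a_j}\le\eps/n^2$. At most $C-1$ edges have the form $a_ia_j$. The monomial of every other edge contains some $x_{a_j}$. Therefore
\[
 p_-(x)\le\e^\eps(C-1+\eps)\le C\e^{-8\eps}.
\]
Since $p_+\ge1$ and $C\e^{-8\eps}\ge1$, we conclude that $\mu_X(p)\le C\e^{-8\eps}$. Computing $\log\mu_X(p)$ within $\eps$ distinguishes the two cases.
\end{proof}

\section{Outlook}

The simplex class lies inside much larger classes on which nonnegativity can be tested numerically in polynomial time, although convexity and the exactness of circuit certificates are lost. We do not know whether the strengths of our two theorems can be combined. For fixed defect and unbounded degree, can the critical ratio be computed in time polynomial in the input size and $\log(1/\eps)$, or at least in $1/\eps$? We cannot answer this even for one positive term in the interior of a simplex. A second question is whether Theorem~\ref{th:halfplane} leads to small conic formulations that approximate the cone of nonnegative forms \eqref{eq:form} with exponentially small error.

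\begin{thebibliography}{99}

\bibitem{AKK} S.~Arora, D.~Karger, and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. System Sci.} 58 (1999).

\bibitem{AETW} G.~Averkov, J.~Ellwanger, T.~Theobald, and T.~de Wolff. Nonnegativity of polynomials with Newton simplex over $\mathcal A$-convex sets. arXiv:2504.10302.

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. 2nd ed., Springer, 2006.

\bibitem{CS} V.~Chandrasekaran and P.~Shah. Relative entropy relaxations for signomial optimization. \emph{SIAM J. Optim.} 26 (2016).

\bibitem{Cygan} M.~Cygan, F.~V.~Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{DPK} A.~Del Pia and A.~Khajavirad. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595.

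\bibitem{FFT} E.~Feliu, J.~Ferrer, and M.~L.~Telek. Copositivity, discriminants and nonseparable signed supports. arXiv:2512.07373.

\bibitem{FK} C.~Fidalgo and A.~Kova\v{c}ec. Positive semidefinite diagonal minus tail forms are sums of squares. \emph{Math. Z.} 269 (2011).

\bibitem{FdW} J.~Forsg{\aa}rd and T.~de Wolff. The algebraic boundary of the SONC cone. arXiv:1905.04776.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{IdW} S.~Iliman and T.~de Wolff. Amoebas, nonnegative polynomials and sums of squares supported on circuits. \emph{Res. Math. Sci.} 3 (2016).

\bibitem{LN} B.~Lemmens and R.~Nussbaum. \emph{Nonlinear Perron--Frobenius Theory}. Cambridge University Press, 2012.

\bibitem{Manurangsi} P.~Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In \emph{Proc. 49th ACM Symposium on Theory of Computing}, 2017.

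\bibitem{Matsui} T.~Matsui. NP-hardness of linear multiplicative programming and related problems. \emph{J. Global Optim.} 9 (1996).

\bibitem{MCW1} R.~Murray, V.~Chandrasekaran, and A.~Wierman. Newton polytopes and relative entropy optimization. \emph{Found. Comput. Math.} 21 (2021).

\bibitem{MCW2} R.~Murray, V.~Chandrasekaran, and A.~Wierman. Signomial and polynomial optimization via relative entropy and partial dualization. \emph{Math. Program. Comput.} 13 (2021).

\bibitem{PV} P.~M.~Pardalos and S.~A.~Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. \emph{J. Global Optim.} 1 (1991).

\bibitem{PRT} P.~P\'ebay, J.~M.~Rojas, and D.~C.~Thompson. Optimization and $\mathrm{NP}_{\R}$-completeness of certain fewnomials. arXiv:0904.4060.

\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

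\bibitem{Rugh} H.~H.~Rugh. Cones and gauges in complex spaces: spectral gaps and complex Perron--Frobenius theory. \emph{Ann. of Math.} 171 (2010).

\bibitem{Wang} J.~Wang. Nonnegative polynomials and circuit polynomials. \emph{SIAM J. Appl. Algebra Geom.} 6 (2022).

\bibitem{Zhang} T.~Zhang. Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.} 2 (2002).

\end{thebibliography}

\end{document}
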